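\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ap}{Assumption}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ee}{\mathbb E}
\newcommand{\nn}{\mathbb N}
\newcommand{\rr}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\WW}{\mathcal W}
\newcommand{\PPP}{\mathscr P}
\newcommand{\dd}{\mathrm d}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A Short Error Analysis of Explicit MEMs for Non-contractive SODEs]
{A Short Non-asymptotic Error Analysis of Explicit Modified Euler Methods for Superlinear and Non-contractive SODEs}
\author{Claude}
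\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Wang, Wu, and Zhang studied explicit modified Euler methods (MEMs) for superlinear, non-contractive SODEs with multiplicative noise. They showed that the numerical law approaches the invariant measure exponentially fast in Wasserstein-1 ($\WW_1$) distance, up to an error $\OO(\tau|\ln\tau|)$ in the step-size $\tau$. We give a short proof that needs no regularity estimates for the Kolmogorov equation. One Gaussian identity shows both that the numerical density has bounded Fisher information on average in time and that the conditioned coefficients of the scheme are accurate to first order. A synchronous coupling then gives the result. The argument improves the error to $\OO(\tau)$, uses two derivatives of the coefficients instead of three, and allows any integrable initial value.
\end{abstract}

\maketitle

\section{Introduction}

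This paper concerns the long-time approximation of the stochastic ordinary differential equation (SODE)
\begin{align}\label{SDE}
\dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\quad t>0,
\end{align}
in which $W$ is an $m$-dimensional Wiener process, $b:\rr^d\to\rr^d$ may grow superlinearly, and $\sigma:\rr^d\to\rr^{d\times m}$ is uniformly elliptic. The goal is to sample from the invariant measure $\pi$ of Eq.~\eqref{SDE} by an explicit scheme $(Y_n)$ with step-size $\tau$, with an error bound valid for every $n$.

For Lipschitz coefficients, bounds of this kind for the Euler--Maruyama (EM) scheme with decreasing steps were obtained in \cite{PP23}. Under superlinear growth the moments of the EM scheme can diverge \cite{HJK11}, so the scheme has to be modified; see \cite{NNZ25} for additive noise and \cite{LMY25} for multiplicative noise. Liu, Wang, Wu, and Zhang \cite{LWWZ25} introduced a family of modified Euler methods (MEMs) containing tamed and projected schemes. Assuming contractivity only at large distances, they obtained \cite[Theorem~2.3]{LWWZ25}
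\begin{align}\label{old}
\WW_1(\LL(Y_n),\pi)\le C_*e^{-\lambda\tau n}+C^*\tau|\ln\tau|.
\end{align}
Their proof estimates three derivatives of the stochastic flow, transfers the estimates to the Kolmogorov equation by the Bismut--Elworthy--Li formula, and then bounds the terms of a weak error expansion one by one, in three ranges of time.

We give a shorter proof, which also removes the logarithm (Theorem~\ref{thm-W1}). The idea is to condition the coefficients of the interpolated scheme on its \emph{current} position. This leaves the one-time laws unchanged, but it reduces the error in the coefficients from order $\sqrt\tau$ to order $\tau(1+|\nabla\ln p_t|)$, where $p_t$ is the numerical density. The computation showing this also shows that the entropy of $p_t$ dissipates its Fisher information $\int|\nabla\ln p_t|^2p_t$. So the extra factor is harmless, and the usual mean-square stability argument gives order one. Neither the flow nor the semigroup is ever differentiated.

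Several ingredients come from earlier work. The closest in method is that of Alfonsi, Jourdain, and Kohatsu-Higa \cite{AJK14,AJK15}. They saw that the Wasserstein error of the EM scheme is governed by its conditioned coefficients, and they proved a finite-time bound $\OO(\tau|\ln\tau|^{1/2})$ for Lipschitz coefficients by optimal transport and Malliavin calculus. For additive noise, Mou, Flammarion, Wainwright, and Bartlett \cite{MFWB22} controlled the conditioned drift by the Fisher information and bounded the latter by entropy dissipation; see \cite{LW22} for a uniform-in-time version. The extension to multiplicative noise in \cite{LWW24} again relies on Malliavin calculus. The passage from a finite horizon to all times is standard; see, e.g., \cite{LWY26}. What we add is that, after a Gaussian smoothing of size $\tau$, the entropy argument works for multiplicative noise and for merely measurable, possibly degenerate scheme coefficients. We also show that a weighted synchronous coupling can replace the optimal transport calculus.

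Besides textbook stochastic calculus, we quote three results, none of which concerns discretization. The first is Wang's contraction theorem for Eq.~\eqref{SDE} \cite{wang20}, which \cite{LWWZ25} quotes as well. The second is Gy\"ongy's mimicking theorem \cite{Gyo86,BS13}, a qualitative existence statement. The third is Stam's inequality \cite{Sta59}, which serves only to remove the logarithm. No estimate from \cite{LWWZ25} is used.

Section~\ref{sec2} states the assumptions and the main result. Section~\ref{sec3} bounds the moments and the Fisher information of the MEMs. Section~\ref{sec4} carries out the coupling and completes the proof.

\section{Settings and main results}\label{sec2}

We write $|\cdot|$ and $\<\cdot,\cdot\>$ for the Euclidean norm and inner product, $\|\cdot\|$ for the Hilbert--Schmidt norm, $\LL(R)$ for the law of a random variable $R$, and $|R|_{L^q}:=(\ee|R|^q)^{1/q}$. The distance $\WW_1(\mu,\nu)$ is the infimum of $\ee|R-R'|$ over all pairs with $\LL(R)=\mu$ and $\LL(R')=\nu$. Set $a:=\sigma\sigma^\top$, and let $(P_t)_{t\ge0}$ be the Markov semigroup of Eq.~\eqref{SDE}.

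Each of the five assumptions below is implied by the one with the same number in \cite{LWWZ25}. We have dropped the parts that are not needed.

\begin{ap}\label{A1}
There is $L_1>0$ such that, for all $x,y\in\rr^d$,
\[
2\<x-y,b(x)-b(y)\>+\|\sigma(x)-\sigma(y)\|^2\le 2L_1|x-y|^2.
\]
\end{ap}

\begin{ap}\label{A2}
The functions $b$ and $\sigma$ are of class $C^2$, and their derivatives of order at most two have at most polynomial growth.
\end{ap}

\begin{ap}\label{A3}
There are $\lambda_0\in(0,1)$ and $K_1,K_2,r_0>0$ such that $\lambda_0^2I\le a\le\lambda_0^{-2}I$ and, with $\sigma_0:=(a-\lambda_0^2I)^{1/2}$, for all $x\ne y$,
\begin{align}\label{inf}
\begin{split}
&\|\sigma_0(x)-\sigma_0(y)\|^2-\frac{|(\sigma(x)-\sigma(y))^\top(x-y)|^2}{|x-y|^2}+\<b(x)-b(y),x-y\>\\
&\qquad\le\big\{(K_1+K_2)\mathbf 1_{\{|x-y|\le r_0\}}-K_2\big\}|x-y|^2.
\end{split}
\end{align}
\end{ap}

In particular $\sigma$ is bounded, here as in \cite{LWWZ25}. Under these assumptions Eq.~\eqref{SDE} has a unique global strong solution, and $P_t$ preserves finiteness of the first moment.

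\begin{rk}\label{rk-erg}
By \cite[Theorem~2.6(1)]{wang20}, ellipticity and a condition of the form \eqref{inf} give constants $c_1,\lambda_1>0$ such that, for all probability measures $\mu,\nu$,
\begin{align}\label{decay}
\WW_1(\mu P_t,\nu P_t)\le c_1e^{-\lambda_1t}\,\WW_1(\mu,\nu),\quad t\ge0.
\end{align}
The noise in \cite{wang20} is written as $\sqrt2\,\sigma\,\dd W$, so one must check \eqref{inf} for the pair $(\sigma/\sqrt2,\lambda_0/\sqrt2)$. The new left side is the average of the old one and $\<b(x)-b(y),x-y\>$. This last term is at most $L_1|x-y|^2$, and it is negative for large $|x-y|$ by \eqref{inf} and the boundedness of $\sigma$. Thus the condition holds with other $K_1,K_2,r_0$.

From now on we fix $T\ge1$ with $c_1e^{-\lambda_1T}\le1/2$. By \eqref{decay} and the Banach fixed point theorem, $(P_t)$ has a unique invariant probability measure $\pi$, and $\pi$ has a finite first moment.
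\end{rk}

For $\tau\in(0,1)$, let $t_n:=n\tau$ and $\delta W_n:=W_{t_{n+1}}-W_{t_n}$. The MEMs of \cite{LWWZ25} read
\begin{align}\label{MEM}
Y_{n+1}=\PPP(Y_n)+b_\tau(\PPP(Y_n))\tau+\sigma_\tau(\PPP(Y_n))\delta W_n,\quad Y_0=x_0.
\end{align}
Here $x_0$ is independent of $W$, and $\PPP,b_\tau:\rr^d\to\rr^d$ and $\sigma_\tau:\rr^d\to\rr^{d\times m}$ are measurable maps depending on $\tau$. Tamed schemes take $\PPP$ to be the identity and damp the coefficients. Projected schemes keep the coefficients and let $\PPP$ project onto a large ball. The constants in the next two assumptions do not depend on $\tau$.

\begin{ap}\label{A4}
There are $C,\alpha_1,\alpha_2>0$ such that, for all $x\in\rr^d$,
\begin{gather*}
|\PPP(x)|\le|x|,\qquad|\PPP(x)-x|\le C\tau^2|x|^{\alpha_2},\qquad\|\sigma_\tau(\PPP(x))\|\le C\|\sigma(x)\|,\\
|b_\tau(\PPP(x))-b(\PPP(x))|+\|\sigma_\tau(\PPP(x))-\sigma(\PPP(x))\|\le C\tau(1+|x|^{\alpha_1}).
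\end{gather*}
\end{ap}

\begin{ap}\label{A5}
There are $K_3,K_4>0$ such that, for all $x\in\rr^d$,
\[
2\<\PPP(x),b_\tau(\PPP(x))\>+\tau|b_\tau(\PPP(x))|^2\le K_3-K_4|\PPP(x)|^2.
\]
\end{ap}

We can now state the main result and its consequence for numerical invariant measures. Both are proved in Section~\ref{sec4}.

\begin{thm}\label{thm-W1}
Under Assumptions \ref{A1}--\ref{A5}, there are constants $C,\lambda>0$ such that, for all $\tau\in(0,1)$, all $n\in\nn$, and every integrable $x_0$,
\begin{align}\label{W1}
\WW_1(\LL(Y_n),\pi)\le C(1+\ee|x_0|)\,e^{-\lambda\tau n}+C\tau.
\end{align}
\end{thm}

\begin{cor}\label{cor-inv}
Under the same assumptions, every invariant probability measure $\pi_\tau$ of the MEM \eqref{MEM} satisfies $\WW_1(\pi_\tau,\pi)\le C\tau$.
\end{cor}

\begin{rk}
For every $\tau_0<1$, \eqref{W1} gives \eqref{old} on $(0,\tau_0]$ with $C^*=C/|\ln\tau_0|$. It gives \eqref{old} on all of $(0,1)$ when $|\ln\tau|$ is read as $\max\{1,|\ln\tau|\}$.

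Some such reading is necessary, because $\tau|\ln\tau|\to0$ as $\tau\to1$. Take $d=m=1$, $b_\tau(x)=b(x)=-x-x^3$, $\sigma_\tau=\sigma=1$, and let $\PPP$ project onto $[-\tau^{-1/6},\tau^{-1/6}]$. Then $\tau|b(\PPP(x))|^2\le4$ and $|\PPP(x)-x|\le\tau^2|x|^{13}$, and the assumptions of \cite{LWWZ25} hold. The last Gaussian increment forces $\ee|Y_n|\ge\ee|\delta W_0|>0.79\sqrt\tau$ for $n\ge1$. On the other hand $\int(x^2+x^4)\,\dd\pi=1/2$, so $\int|x|\,\dd\pi<0.71$. Hence $\WW_1(\LL(Y_n),\pi)\ge0.79\sqrt\tau-0.71$ for all $n\ge1$.
\end{rk}

\section{Estimates of MEMs and Their Densities}\label{sec3}

Assumptions \ref{A1}--\ref{A5} are in force from here on. Until the last step of the proof of Theorem~\ref{thm-W1}, $x_0$ is deterministic. Positive constants $c,C,C_q$ may change from line to line, but they never depend on $\tau$, $x_0$, or time.

We first absorb $\PPP$ into the drift. Put
\[
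B(y):=b_\tau(\PPP(y))+\frac{\PPP(y)-y}{\tau},\qquad\Sigma(y):=\sigma_\tau(\PPP(y)),\qquad A:=\Sigma\Sigma^\top,
\]
so that $Y_{n+1}=Y_n+\tau B(Y_n)+\Sigma(Y_n)\delta W_n$. By Assumptions \ref{A2}--\ref{A4} and the mean value theorem, we can fix one weight $w(y)=C(1+|y|)^k\ge1$ that bounds $b,\sigma,a$ and their first two derivatives, and for which
\begin{align}\label{cons}
|B-b|+\|A-a\|\le\tau w,\qquad\|\Sigma\|\le C.
\end{align}
With $\kappa:=\min\{K_4,1\}$, Assumption~\ref{A5} and $|\PPP(y)|\le|y|$ give
\begin{align}\label{diss}
|y+\tau B(y)|^2\le(1-\kappa\tau)|y|^2+K_3\tau.
\end{align}
These are the only properties of the scheme that we use.

\subsection{Moment Estimates}

\begin{lm}\label{lm-Y}
For all $q\in[1,\infty)$ and $n\in\nn$, we have $|Y_n|_{L^q}\le e^{-\kappa t_n/2}|x_0|+C_q$.
\end{lm}

\begin{proof}
We may take $q$ to be an even integer. If $V,R\in L^q$ and $\ee[R\,|\,V]=0$, then
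\[
|V+R|_{L^q}^2\le|V|_{L^q}^2+(q-1)|R|_{L^q}^2.
\]
This inequality is well known (cf.\ \cite{Rio09}), and we recall the reason. Unless $V=0$, the convex polynomial $\phi(\theta):=\ee|V+\theta R|^q$ is positive, since $\phi'(0)=0$. H\"older's inequality gives $\phi''\le q(q-1)\phi^{1-2/q}|R|_{L^q}^2$. Thus $(\phi^{2/q})''\le2(q-1)|R|_{L^q}^2$, and it remains to integrate twice.

Take $V=Y_n+\tau B(Y_n)$ and $R=\Sigma(Y_n)\delta W_n$. By \eqref{cons}, \eqref{diss}, and the triangle inequality in $L^{q/2}$, we get $|Y_{n+1}|_{L^q}^2\le(1-\kappa\tau)|Y_n|_{L^q}^2+C_q\tau$. Iteration finishes the proof.
\end{proof}

Given a time $t$, we always write $t=t_n+s$ with $0\le s<\tau$. Set
\[
t_*:=1+\tfrac2\kappa\ln(1+|x_0|).
\]
For a random vector or matrix $R$ and a number $h>0$, the notation $R=\OO(h)$ will mean that
\[
|R|_{L^q}\le C_qh\quad\text{for every }q<\infty,\text{ whenever }t\ge t_*.
\]
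Such bounds are preserved by conditional expectations, and $\OO(h)\OO(h')=\OO(hh')$ by H\"older's inequality. By Lemma~\ref{lm-Y}, the variables $Y_n$, $w(Y_n)$, and $B(Y_n)$ are $\OO(1)$.

\subsection{Regularity of the Numerical Density}

Since $\Sigma$ may degenerate, $Y_n$ need not have a density. We therefore take a standard Gaussian vector $G$ in $\rr^d$, independent of $W$, and define
\begin{align}\label{U}
U_t:=Y_n+sB(Y_n)+\Sigma(Y_n)(W_t-W_{t_n})+\tau G.
\end{align}
This is a continuous It\^o process with $U_{t_n}=Y_n+\tau G$, and $U_t$ and $w(U_t)$ are $\OO(1)$. Given $Y_n$, the vector $U_t$ is Gaussian with mean and covariance
\[
\zeta:=Y_n+sB(Y_n),\qquad\Gamma:=sA(Y_n)+\tau^2I.
\]
Let $g_t$ be this conditional density, so that $U_t$ has density $p_t:=\ee g_t>0$. We compute conditional expectations given $U_t$ by Bayes' formula, $\ee[F(Y_n,U_t)\,|\,U_t=z]=\ee[F(Y_n,z)g_t(z)]/p_t(z)$. The conditioned coefficients of the scheme are
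\[
\bar b_t(z):=\ee[B(Y_n)\,|\,U_t=z],\qquad\bar a_t(z):=\ee[A(Y_n)\,|\,U_t=z].
\]

The Gaussian density satisfies
\[
\nabla g_t(z)=-\Gamma^{-1}(z-\zeta)g_t(z),\qquad\partial_tg_t=-\dv\big(B(Y_n)g_t-\tfrac12A(Y_n)\nabla g_t\big).
\]
We may differentiate $p_t$ under the expectation, because $\tau^2I\le\Gamma\le CI$ and $Y_n$, $B(Y_n)$ have moments of all orders. With $\eta:=\Gamma^{-1}(U_t-\zeta)$, this gives
\begin{gather}
S_t:=\nabla\ln p_t(U_t)=-\ee[\eta\,|\,U_t],\label{score}\\
\partial_tp_t=-\dv(p_tv_t),\qquad v_t(z):=\ee\big[B(Y_n)+\tfrac12A(Y_n)\eta\,\big|\,U_t=z\big].\label{cont}
\end{gather}
Identity \eqref{score} is a form of Tweedie's formula \cite{Efr11}. The next lemma is the key computation.

\begin{lm}\label{lm-key}
For $t\ge t_*$ and $f\in\{b,a\}$,
\begin{align}
v_t(U_t)&=-\tfrac12a(U_t)S_t+\OO(1),\label{v}\\
\bar f_t(U_t)-f(U_t)&=s\,Df(U_t)\big(a(U_t)S_t\big)+\OO(\tau).\label{fbar}
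\end{align}
\end{lm}

\begin{proof}
Let $\rho:=(s+\tau^2)^{1/2}$, so that $\tau\le\rho\le\sqrt{2\tau}$. By \eqref{U} and \eqref{cons},
\[
U_t-Y_n=\OO(\rho),\qquad A(Y_n)-a(U_t)=\OO(\rho).
\]
Moreover $\lambda_0^2I\le a\le A+\tau wI$, which gives
\[
\lambda_0^2\rho^2I\le sA(Y_n)+2\tau^2w(Y_n)I\le2w(Y_n)\Gamma.
\]
Given $Y_n$, the vector $\eta$ is centered Gaussian with covariance $\Gamma^{-1}$, so $\eta=\OO(1/\rho)$. Hence $A(Y_n)\eta=a(U_t)\eta+\OO(1)$, and \eqref{score} yields
\begin{align}\label{key}
\ee[A(Y_n)\eta\,|\,U_t]=-a(U_t)S_t+\OO(1).
\end{align}
This proves \eqref{v}.

Next, $U_t-Y_n=sB(Y_n)+\Gamma\eta=sA(Y_n)\eta+\OO(\tau)$, since $\tau^2/\rho\le\tau$. Let $F=B$ if $f=b$, and $F=A$ if $f=a$. By \eqref{cons} and Taylor's formula at $U_t$, whose remainder is $\OO(\rho^2)=\OO(\tau)$,
\[
F(Y_n)=f(Y_n)+\OO(\tau)=f(U_t)-s\,Df(U_t)\big(A(Y_n)\eta\big)+\OO(\tau).
\]
Conditioning on $U_t$ and using \eqref{key} gives \eqref{fbar}.
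\end{proof}

We now use \eqref{v} to bound the Fisher information $J(t):=\ee|S_t|^2$, which is finite by \eqref{score}.

\begin{lm}\label{lm-J}
For all $t\ge t_*+1$, we have $\int_t^{t+T}J(r)\,\dd r\le C$.
\end{lm}

\begin{proof}
Let $H(t):=\int p_t\ln p_t\,\dd z$. For fixed $\tau$ and $x_0$, and uniformly on each time step, the functions $p_t$, $\partial_tp_t$, and $p_tv_t$ decay faster than any power of $|z|$. This again follows from $\tau^2I\le\Gamma\le CI$ and the moment bounds. Also $\ee\ln g_t\le\ln p_t\le d|\ln\tau|$, so $|\ln p_t|$ grows at most quadratically. Thus $H$ is continuous and piecewise $C^1$, and we may differentiate under the integral and integrate by parts. By \eqref{cont} and \eqref{v}, for $t\ge t_*$ off the grid,
\begin{align}\label{dH}
H'(t)=\ee\<v_t(U_t),S_t\>\le-\tfrac12\lambda_0^2J(t)+CJ(t)^{1/2}\le-\tfrac14\lambda_0^2J(t)+C.
\end{align}
Relative entropy with respect to the standard Gaussian law is nonnegative, so $H(t)\ge-\frac12\ee|U_t|^2-C\ge-C$. Integrating \eqref{dH}, we obtain
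\begin{align}\label{JH}
\tfrac14\lambda_0^2\int_t^{t+T}J(r)\,\dd r\le H(t)+C,\quad t\ge t_*.
\end{align}

It remains to bound $H$ from above. Stam's inequality \cite{Sta59,DCT91} states that a smooth positive probability density $p$ on $\rr^d$ with finite variance and entropy satisfies
\[
\int|\nabla\ln p|^2p\,\dd z\ge c_d\exp\Big(\frac2d\int p\ln p\,\dd z\Big),
\]
where $c_d>0$ is the constant giving equality for the standard Gaussian density. So $N:=e^{-2H/d}$ satisfies $NJ\ge c_d$, and \eqref{dH} gives $N'\ge c-CN$. Since $N(t_*)>0$, it follows that $N(t)\ge(c/C)(1-e^{-C})$ for $t\ge t_*+1$. For these $t$, therefore, $H(t)\le C$.
\end{proof}

\section{Weak Convergence Analysis and Proof of Theorem \ref{thm-W1}}\label{sec4}

To compare $U$ with Eq.~\eqref{SDE}, we recall Gy\"ongy's mimicking theorem \cite{Gyo86} in the form due to Brunick and Shreve \cite[Corollary~3.7]{BS13}.

\begin{lm}\label{lm-mim}
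Let $\dd U_t=\beta_t\,\dd t+\gamma_t\,\dd W_t$ be an It\^o process in $\rr^d$ with $\ee\int_0^t(|\beta_r|+\|\gamma_r\|^2)\,\dd r<\infty$ for all $t$. Let $\bar b_t(z)\in\rr^d$ and $\bar\sigma_t(z)\in\rr^{d\times m}$ be Borel in $(t,z)$, with
\[
\bar b_t(U_t)=\ee[\beta_t\,|\,U_t],\qquad(\bar\sigma_t\bar\sigma_t^\top)(U_t)=\ee[\gamma_t\gamma_t^\top\,|\,U_t],\quad t\ge0.
\]
Then $\dd Z_t=\bar b_t(Z_t)\,\dd t+\bar\sigma_t(Z_t)\,\dd\bar W_t$ has a weak solution with $\LL(Z_t)=\LL(U_t)$ for all $t\ge0$.
\qed
\end{lm}

In \cite{BS13} this is stated for one version of the conditional expectations and one square factor of the diffusion matrix. The version is immaterial because the one-time laws agree. So is the factor: a continuous local martingale starting at $0$ with covariation $\int\theta\theta^\top\dd t$, where $\theta$ is progressive, equals $\int\theta\,\dd\bar W$ for a Wiener process $\bar W$ on an extended space \cite[Theorem~18.12]{Kal02}.

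\begin{thm}\label{thm-weak}
For all $t\ge t_*$ and $h\in[0,T]$,
\[
\WW_1\big(\LL(U_{t+h}),\LL(U_t)P_h\big)\le C\tau\Big(1+\int_t^{t+T}J(r)\,\dd r\Big)^{1/2}.
\]
\end{thm}

\begin{proof}
Put $\varepsilon_r:=|\bar b_r-b|+\|\bar a_r-a\|$ and $\bar\sigma_r:=\bar a_r^{1/2}a^{-1/2}\sigma$, so that $\bar\sigma_r\bar\sigma_r^\top=\bar a_r$. The symmetric matrix $Q:=\bar a_r^{1/2}-a^{1/2}$ satisfies $\bar a_r-a=\bar a_r^{1/2}Q+Qa^{1/2}$, whence $\tr(Q(\bar a_r-a))\ge\lambda_0\|Q\|^2$. Since $a^{-1/2}\sigma$ has orthonormal rows,
\begin{align}\label{sqrt}
\|\bar\sigma_r-\sigma\|=\|Q\|\le\varepsilon_r/\lambda_0.
\end{align}
Let $(Z,\bar W)$ be given by Lemma~\ref{lm-mim} for the process \eqref{U}; its integrability hypothesis holds by Lemma~\ref{lm-Y}. As $Z_r$ has the law of $U_r$, \eqref{fbar} gives
\begin{align}\label{eps}
\ee\big[(\varepsilon_r/w)^2(Z_r)\big]\le C\tau^2(1+J(r)),\quad r\ge t_*.
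\end{align}

Let $(X_r)_{r\ge t}$ solve Eq.~\eqref{SDE} driven by $\bar W$ with $X_t=Z_t$, and put $\Delta:=Z-X$. Then $\LL(X_{t+h})=\LL(U_t)P_h$, so it suffices to bound $\ee|\Delta_{t+h}|$. For all $y,z$ we have $\|\sigma(z)-\sigma(y)\|\le Cw(z)|z-y|$: use the bound on $D\sigma$ if $|z-y|\le1$, and the boundedness of $\sigma$ otherwise. Together with Assumption~\ref{A1} and \eqref{sqrt}, this shows that the It\^o drift of $|\Delta_r|^2$ is
\begin{align*}
&2\<\Delta_r,\bar b_r(Z_r)-b(X_r)\>+\|\bar\sigma_r(Z_r)-\sigma(X_r)\|^2\\
&\qquad\le2L_1|\Delta_r|^2+C|\Delta_r|\,(w\varepsilon_r)(Z_r)+C\varepsilon_r^2(Z_r)
\le L|\Delta_r|^2+C(w\varepsilon_r)^2(Z_r),
\end{align*}
where $L:=2L_1+1$.

To remove the weight, we divide by the continuous nondecreasing process $M_r:=\sup_{t\le u\le r}w(Z_u)^4$. The product rule gives
\[
e^{-L(r-t)}\frac{|\Delta_r|^2}{M_r}\le C\int_t^r(\varepsilon_u/w)^2(Z_u)\,\dd u+\text{a local martingale vanishing at }r=t.
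\]
By localization, Fatou's lemma, and \eqref{eps},
\[
\ee\frac{|\Delta_{t+h}|^2}{M_{t+h}}\le C\tau^2\Big(1+\int_t^{t+T}J(r)\,\dd r\Big).
\]
Finally, $Z_t$ and $\bar b_r(Z_r)$ are $\OO(1)$ by equality of laws, and $\|\bar\sigma_r\|^2=\tr\bar a_r\le C$. The equation for $Z$ and the Burkholder--Davis--Gundy inequality then give $\sup_{t\le r\le t+T}|Z_r|=\OO(1)$, so $\ee M_{t+h}\le C$. We conclude by the Cauchy--Schwarz inequality, $(\ee|\Delta_{t+h}|)^2\le\ee M_{t+h}\cdot\ee[|\Delta_{t+h}|^2/M_{t+h}]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-W1}]
Let $E(t):=\WW_1(\LL(U_t),\pi)$. For $t\ge t_*$ we have $E(t)\le\ee|U_t|+\int|z|\,\dd\pi\le C$. For $t\ge t_*+1$, Theorem~\ref{thm-weak}, Lemma~\ref{lm-J}, and \eqref{decay} give
\begin{align}\label{rec}
E(t+T)\le\WW_1\big(\LL(U_t)P_T,\pi P_T\big)+C\tau\le\tfrac12E(t)+C\tau.
\end{align}
By iteration, $E(t)\le C2^{-(t-t_*)/T}+C\tau$ for all $t\ge t_*$. Set $\lambda:=\min\{\kappa/2,(\ln2)/T\}$. Since $U_{t_n}=Y_n+\tau G$, we obtain, for $t_n\ge t_*$,
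\[
\WW_1(\LL(Y_n),\pi)\le Ce^{-\lambda(t_n-t_*)}+C\tau.
\]
For $t_n<t_*$, Lemma~\ref{lm-Y} gives directly
\[
\WW_1(\LL(Y_n),\pi)\le\ee|Y_n|+C\le e^{-\lambda t_n}|x_0|+Ce^{-\lambda(t_n-t_*)}.
\]
As $e^{\lambda t_*}\le2(1+|x_0|)$, this proves \eqref{W1} for deterministic $x_0$. For random $x_0$, condition on $x_0$ and use the convexity of $\WW_1(\cdot,\pi)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-inv}]
By invariance and Lemma~\ref{lm-Y}, for all $R>0$ and $n\in\nn$,
\[
\int\min\{|x|,R\}\,\dd\pi_\tau\le\int\min\{e^{-\kappa t_n/2}|x|+C,R\}\,\dd\pi_\tau.
\]
Letting $n\to\infty$ and then $R\to\infty$ shows that $\pi_\tau$ has a finite first moment. Now take $\LL(x_0)=\pi_\tau$ in \eqref{W1} and let $n\to\infty$.
\end{proof}

\begin{rk}
Stam's inequality is not needed for \eqref{old} itself. If the constants may depend on the deterministic value $x_0$, we can take $t_*=0$. Then \eqref{JH} and the trivial bound $H\le d|\ln\tau|$ give $\int_t^{t+T}J\le C(1+|\ln\tau|)$ for all $t\ge0$. Apply Theorem~\ref{thm-weak} and \eqref{decay} on $[0,T]$, and repeat \eqref{rec} with $\delta_{x_0}P_t$ in place of $\pi$. The outcome is
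\[
\sup_{n\in\nn}\WW_1\big(\LL(Y_n),\delta_{x_0}P_{t_n}\big)\le C(x_0)\,\tau(1+|\ln\tau|)^{1/2},
\]
which also sharpens the rate in the uniform weak error estimate \cite[Theorem~4.4]{LWWZ25}.
\end{rk}

\end{document}
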